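# Short Proofs for Two Unconstrained Reformulations of the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang proved that a stationary point of the implicit Lagrangian (with parameter $\alpha>1$) or of the Fischer–Burmeister merit function solves the nonlinear complementarity problem if the underlying map is a differentiable uniform $P$-function, or is directionally differentiable and strongly monotone. For the second merit function, monotonicity may replace strong monotonicity. We give a short, self-contained proof. It uses three scalar identities and the fact that an injective linear map of a finite-dimensional space into itself is onto. No theory of $P$-matrices is needed. We also give short proofs of Jiang's two companion results: the level sets are compact for continuous uniform $P$-functions, and every accumulation point of his descent method is a solution for monotone maps, which we assume only to be locally Lipschitzian.

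**Mathematics Subject Classifications.** 90C33, 49M37.

**Key words:** Nonlinear complementarity problem, merit function, stationary point, uniform $P$-function, monotone function.

## 1. Introduction

Call a pair of reals $(a,b)$ *complementary* if $\min(a,b)=0$. For a map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ at which all the pairs $(x_i,F_i(x))$ are complementary.

Fix $\alpha>1$, write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and put

$$N(a,b)=ab+\frac1{2\alpha}\Big[(a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\Big],\qquad \phi(a,b)=\frac12\Big(a+b-\sqrt{a^2+b^2}\Big)^2 .$$

The implicit Lagrangian of Mangasarian and Solodov [13] and the merit function built from Fischer's function [6, 8] are, respectively,

$$M_\alpha(x)=\sum_{i=1}^nN(x_i,F_i(x)),\qquad Q(x)=\sum_{i=1}^n\phi(x_i,F_i(x)).$$

Throughout, $(P,\psi)$ stands for either $(M_\alpha,N)$ or $(Q,\phi)$. We write $F'(x,d)$ for the one-sided directional derivative and call $x$ *stationary* for $P$ if $P'(x,d)\ge0$ for all $d$.

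The map $F$ is a *uniform $P$-function* on a set $S$ if, for some $\lambda>0$,

$$\max_i\,(y_i-z_i)(F_i(y)-F_i(z))\ge\lambda\|y-z\|^2\qquad(y,z\in S). \tag{1}$$

It is *strongly monotone* on $S$ if, for some $\lambda>0$,

$$(y-z)^T(F(y)-F(z))\ge\lambda\|y-z\|^2\qquad(y,z\in S), \tag{2}$$

and *monotone* if (2) holds with $\lambda=0$.

Extending work of Yamashita and Fukushima [17] and of Geiger and Kanzow [8], Jiang [9, Propositions 5–8] obtained the following main result. He credits case (i) for $Q$ to Jiang and Qi [10].

**PROPOSITION 1.** *Let $S$ be open and let $x\in S$ be stationary for $P$. Then $x$ solves the NCP in each of the following cases:*

*(i) $P=M_\alpha$ or $Q$, and $F$ is a differentiable uniform $P$-function on $S$;*

*(ii) $P=M_\alpha$ or $Q$, and $F$ is directionally differentiable and strongly monotone on $S$;*

*(iii) $P=Q$, and $F$ is directionally differentiable and monotone on $S$.*

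More general criteria were given by Facchinei and Kanzow [2] for $M_\alpha$, and by Facchinei and Soares [4] and De Luca, Facchinei and Kanzow [1] for $Q$. See also [3], the box constrained theory in [11], and the nonsmooth results in [7, 15].

The shortest earlier proof of (i) known to us, used in [9], has two ingredients. The first is a set of lemmas on the signs and zeros of the partial derivatives of $\psi$, which [9] imports from [17]. The second is that the transposed Jacobian is a $P$-matrix. This rests on the theorem of Fiedler and Pták [5] relating sign reversal to principal minors.

In Section 2 we reduce the first ingredient to three identities, with no case analysis. We dispense with the second by finding a descent direction from a square linear system. The injectivity test for that system is the familiar one for semismooth Newton matrices [4, 10], and the direction used in (ii) and (iii) comes from [8, 17].

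Sections 3 and 4 treat the companion results of [9] and are not needed for Proposition 1. An explicit estimate replaces the analysis of unbounded sequences in the level set theorem. A single trial step replaces the distinction between bounded and unbounded line search indices in the convergence theorem. The statements are known, and the contribution of this note lies in the proofs. None of the proofs of our propositions relies on a cited result.

## 2. The Stationary Point Results

Subscripts on $\psi$, $N$ and $\phi$ denote partial derivatives.

**LEMMA 1.** *Both functions $\psi$ are continuously differentiable and satisfy $\psi_a\psi_b\ge0$. At a pair that is not complementary, $\nabla\psi\ne0$ and $\phi_a\phi_b>0$. Moreover, $\phi$ vanishes exactly at the complementary pairs.*

*Proof.* Put $p=a-\alpha b$ and $q=b-\alpha a$. The function $z_+^2$ has the continuous derivative $2z_+$, so $N$ is continuously differentiable, with

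$$\alpha N_a=p_--\alpha q_+,\qquad \alpha N_b=q_--\alpha p_+ .$$

Since $p_+p_-=q_+q_-=0$ and $p+\alpha q=(1-\alpha^2)a$, we get

$$\alpha^2N_aN_b=p_-q_-+\alpha^2p_+q_+, \tag{3}$$

$$\alpha(N_a+\alpha N_b)=(\alpha^2-1)(a-p_+)=(\alpha^2-1)\min(a,\alpha b). \tag{4}$$

The right side of (3) is nonnegative, and that of (4) vanishes only at complementary pairs.

Next put $r=\sqrt{a^2+b^2}$ and $\theta=a+b-r$. Expanding the square gives $\phi=\theta^2/2=(r-a)(r-b)$, which vanishes exactly at the complementary pairs. For $r>0$ we have $\phi_a=\theta(r-a)/r$ and $\phi_b=\theta(r-b)/r$, so

$$r^2\phi_a\phi_b=2\phi^2. \tag{5}$$

Finally, $\phi=O(r^2)$ and $\nabla\phi=O(r)$, so $\phi$ is also continuously differentiable at the origin, with zero gradient there. $\square$

Define vectors $u=u(x)$ and $v=v(x)$ by

$$u_i=\psi_a(x_i,F_i(x)),\qquad v_i=\psi_b(x_i,F_i(x)).$$

Suppose that $F(x+td)-F(x)=O(t)$ as $t\downarrow0$, as is the case when $F$ is directionally differentiable or locally Lipschitzian. The first-order expansion of $\psi$ gives

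$$P(x+td)-P(x)=t\,u^Td+v^T\big(F(x+td)-F(x)\big)+o(t). \tag{6}$$

In particular, $P'(x,d)=u^Td+v^TF'(x,d)$ whenever $F'(x,d)$ exists. If (2) holds near $x$ with some $\lambda\ge0$, then (6) with $d=-v$ yields

$$P(x-tv)-P(x)\le-t\big(u^Tv+\lambda\|v\|^2\big)+o(t). \tag{7}$$

*Proof of Proposition 1.* Suppose that $x$ is not a solution. We find a direction $d$ with $P'(x,d)<0$. By Lemma 1, $u_iv_i\ge0$ for all $i$, and $(u,v)\ne(0,0)$. If $v=0$, take $d=-u$. So assume $v\ne0$.

In cases (ii) and (iii), take $d=-v$ and apply (7). In (ii) we have $\lambda\|v\|^2>0$, and in (iii) Lemma 1 gives $u^Tv>0$.

In case (i), let $A$ be the Jacobian of $F$ at $x$ and let $I=\{i:v_i\ne0\}$. Identify $\mathbb R^I$ with the space of vectors that vanish outside $I$, and define a linear map $T:\mathbb R^I\to\mathbb R^I$ by

$$T(d)_i=u_id_i+v_i(Ad)_i\qquad(i\in I).$$

If $T(d)=0$, then $d_i(Ad)_i=-(u_i/v_i)d_i^2\le0$ for $i\in I$, while $d_i(Ad)_i=0$ for $i\notin I$. On the other hand, applying (1) to $x+td$ and $x$, dividing by $t^2$ and letting $t\downarrow0$ gives $\max_id_i(Ad)_i\ge\lambda\|d\|^2$. Hence $d=0$.

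Thus $T$ is injective, and therefore onto. Choose $d\in\mathbb R^I$ with $T(d)=(-1,\dots,-1)$. Since $d_i=v_i=0$ outside $I$,

$$P'(x,d)=\sum_{i\in I}T(d)_i=-|I|<0. \qquad\square$$

**REMARK.** Because no transpose is taken, the argument for (i) extends to any locally Lipschitzian, directionally differentiable uniform $P$-function on $S$, at the price of one topological theorem. Replace $Ad$ by $F'(x,d)$, which is Lipschitzian in $d$. If $T(d)=T(e)$, then $(d_i-e_i)(F_i'(x,d)-F_i'(x,e))\le0$ for every $i$, and (1) applied to $x+td$ and $x+te$ forces $d=e$. By Brouwer's invariance of domain, a continuous injection of $\mathbb R^I$ into itself has open image. As $T(0)=0$, some $T(d)$ has only negative entries, and then $P'(x,d)<0$. This extension is not used elsewhere in the note.

## 3. The Compactness of Level Sets

The next lemma is a form of the lower bounds of Luo, Mangasarian, Ren and Solodov [12] and of Tseng [16].

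**LEMMA 2.** *We have $\psi(a,b)\ge c\,\min(a,b)^2$, where $c=1-1/\alpha$ for $N$ and $c=1/8$ for $\phi$.*

*Proof.* By symmetry assume $a\le b$, and keep the notation of Lemma 1. Since $-q\le(\alpha-1)a$,

$$2\alpha N=(\alpha^2-1)a^2-q_-^2+p_+^2\ge(\alpha^2-1)a^2-(\alpha-1)^2a^2=2(\alpha-1)a^2 .$$

If $a\le0$, then $\theta=a+(b-r)\le a$. If $a>0$, then $\theta=2ab/(a+b+r)\ge a/2$. In both cases $\phi=\theta^2/2\ge a^2/8$. $\square$

We now prove Propositions 9 and 10 of [9]. The auxiliary vector $y$ below is the natural residual, and subtracting it from $x$ and $F(x)$ is a standard device in the theory of error bounds [3, Chapter 6].

**PROPOSITION 2.** *If $F$ is a continuous uniform $P$-function on $\mathbb R^n$, then every level set $\{x:P(x)\le\gamma\}$ is compact.*

*Proof.* The set is closed by continuity. For $x$ in the set, let $y=\min(x,F(x))$, taken componentwise. Lemma 2 gives $c\|y\|^2\le\gamma$. Since $(x_i-y_i)(F_i(x)-y_i)=0$ for all $i$, inequality (1) becomes

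$$\lambda\|x-y\|^2\le\max_i\,(x_i-y_i)(y_i-F_i(y))\le\|x-y\|\,\|y-F(y)\| .$$

Therefore $\|x\|\le\|y\|+\|y-F(y)\|/\lambda$. The right side is a continuous function of $y$, so it is bounded on the ball $c\|y\|^2\le\gamma$. $\square$

## 4. The Convergence of the Descent Method

In this section $P=Q$. Jiang's method [9, Algorithm 1] combines the direction of Geiger and Kanzow [8] with a modified line search. We leave out the stopping test $Q(x^k)<\epsilon$, which only truncates the sequence.

**ALGORITHM 1.**

*Step 1.* Choose $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$, and put $k=0$.

*Step 2.* Let $m_k$ be the least integer $m\ge0$ such that

$$Q\big(x^k-\beta^mv(x^k)\big)\le(1-\sigma\beta^{2m})\,Q(x^k).$$

*Step 3.* Put $x^{k+1}=x^k-\beta^{m_k}v(x^k)$, increase $k$ by one, and return to Step 2.

The following statement contains Proposition 11 of [9], where $F$ is continuously differentiable. Fischer [7] proved convergence of a derivative-free method for locally Lipschitzian monotone maps. Our proof follows the classical principle that locally uniform decrease rules out an accumulation point; see Polak [14].

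**PROPOSITION 3.** *Let $F$ be locally Lipschitzian and monotone on $\mathbb R^n$. Then Algorithm 1 is well defined for every $x^0$, and every accumulation point of $\{x^k\}$ solves the NCP.*

*Proof.* If $x$ is a solution, then $Q(x)=0$ and $v(x)=0$, so the test in Step 2 holds at $x$ with $m=0$. Otherwise $u^Tv>0$ by Lemma 1. Since $\sigma t^2Q(x)=o(t)$, inequality (7) with $\lambda=0$ then provides an $m$ such that

$$Q\big(x-\beta^mv(x)\big)<(1-\sigma\beta^{2m})\,Q(x). \tag{8}$$

Hence the algorithm is well defined, and $Q(x^k)$ is nonincreasing.

Suppose that an accumulation point $x^*$ is not a solution, and fix an $m$ for which (8) holds at $x^*$. Both sides of (8) are continuous in $x$, so it holds with this same $m$ at $x^k$ for infinitely many $k$. For each such $k$ we have $m_k\le m$, and so

$$Q(x^{k+1})\le(1-\sigma\beta^{2m})\,Q(x^k).$$

It follows that $Q(x^k)\to0$. Thus $Q(x^*)=0$, and $x^*$ is a solution by Lemma 1, a contradiction. $\square$

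## References

1. T. De Luca, F. Facchinei and C. Kanzow (1996), A semismooth equation approach to the solution of nonlinear complementarity problems, *Mathematical Programming* **75**, 407–439.
2. F. Facchinei and C. Kanzow (1997), On unconstrained and constrained stationary points of the implicit Lagrangian, *Journal of Optimization Theory and Applications* **92**, 99–115.
3. F. Facchinei and J.-S. Pang (2003), *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.
4. F. Facchinei and J. Soares (1997), A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM Journal on Optimization* **7**, 225–247.
5. M. Fiedler and V. Pták (1962), On matrices with non-positive off-diagonal elements and positive principal minors, *Czechoslovak Mathematical Journal* **12**, 382–400.
6. A. Fischer (1992), A special Newton-type optimization method, *Optimization* **24**, 269–284.
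7. A. Fischer (1997), Solution of monotone complementarity problems with locally Lipschitzian functions, *Mathematical Programming* **76**, 513–532.
8. C. Geiger and C. Kanzow (1996), On the resolution of monotone complementarity problems, *Computational Optimization and Applications* **5**, 155–173.
9. H. Jiang (1996), Unconstrained minimization approaches to nonlinear complementarity problems, *Journal of Global Optimization* **9**, 169–181.
10. H. Jiang and L. Qi (1997), A new nonsmooth equations approach to nonlinear complementarity problems, *SIAM Journal on Control and Optimization* **35**, 178–193.
11. C. Kanzow and M. Fukushima (1998), Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities, *Mathematical Programming* **83**, 55–87.
12. Z.-Q. Luo, O.L. Mangasarian, J. Ren and M.V. Solodov (1994), New error bounds for the linear complementarity problem, *Mathematics of Operations Research* **19**, 880–892.
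13. O.L. Mangasarian and M.V. Solodov (1993), Nonlinear complementarity as unconstrained and constrained minimization, *Mathematical Programming* **62**, 277–297.
14. E. Polak (1971), *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York.
15. M.A. Tawhid (2009), An unconstrained optimization technique for nonsmooth nonlinear complementarity problems, *Journal of Inequalities in Pure and Applied Mathematics* **10**(3), Article 68.
16. P. Tseng (1996), Growth behavior of a class of merit functions for the nonlinear complementarity problem, *Journal of Optimization Theory and Applications* **89**, 17–37.
17. N. Yamashita and M. Fukushima (1995), On stationary points of the implicit Lagrangian for nonlinear complementarity problems, *Journal of Optimization Theory and Applications* **84**, 653–663.
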